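# Small-Signal $\mathcal L_2$-Gain Certificates of Size Linear in the Dimension for Nonlinear Constrained Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lavaei and Bridgeman certify the small-signal $\mathcal L_2$-gain of a constrained nonlinear system with a storage function and a barrier function on triangulations of the state set. This paper replaces them by functions on overlapping windows of the system's interaction graph, found by one semidefinite program. Every feasible point certifies a gain bound and a robustly invariant set. A converse is proved for bounded-degree networks with regular dynamics, an $\mathcal L_2$ bound on the state, and a product constraint set that trajectories re-enter with a margin. If each node lies in boundedly many windows, then every true bound on the squared gain with quadratic bias is certified up to $O(1/r)$, where $r$ is the overlap. The constant depends on the bias and the other uniform bounds, but not on the state dimension. On lattices and bounded-degree planar graphs, the program's size is therefore linear in the state dimension at each fixed accuracy. The rate $1/r$ is sharp, and on arbitrary bounded-degree graphs a fixed accuracy is NP-hard to attain.

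## 1. Introduction

The $\mathcal L_2$-gain measures how much a system can amplify the energy of a disturbance, and it is the quantity required by the Small-Gain Theorem [4]. For nonlinear systems, it is usually bounded through a storage function satisfying a Hamilton–Jacobi (HJ) inequality [5, 6]. Under state constraints, one must also show that trajectories stay where that inequality was checked. Sum-of-squares programs address both tasks for polynomial dynamics [7].

For more general dynamics, Lavaei and Bridgeman [1, Theorem 3] combine a continuous piecewise affine (CPA) storage function with a CPA barrier function, building on [8]. Their criterion is non-convex, requires the input matrix to vanish at the origin, and has no accuracy guarantee. Strong, Lavaei and Bridgeman [2] made the storage search convex and removed the restriction on the input matrix. Strong and Bridgeman [3] treated general quadratic supply rates and proved feasibility for sufficiently strictly dissipative systems. All three works triangulate the full state set. For a set lying between two fixed cubes in $\mathbb R^n$, this takes at least $n^{n/2}e^{-O(n)}$ simplexes, whatever the accuracy (Proposition 1).

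Network structure offers a way around this cost. Compositional dissipativity tests [9, 10] scale well, but are only sufficient. The convergent sparse relaxations of [11] exploit groups of states that evolve independently of the others, which a chain with two-way coupling lacks. Separable Lyapunov and value functions have been obtained from small-gain conditions [12] and from decaying sensitivity [13]. Invariance of a prescribed product set can be checked node by node [14]. To my knowledge, no earlier method has both linear size and arbitrarily small, dimension-independent conservatism for the gain of a nonlinear network.

This paper obtains both, without a small-gain, sensitivity or contraction hypothesis. Its contributions are:

- A criterion with local storage and barrier functions whose one-node case contains [1, Theorem 3] (Theorem 1), and a semidefinite program (SDP) that verifies it (Theorem 4).
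- The main result, Theorem 5. Under Assumptions 1 and 2, and with boundedly many windows per node, the SDP loses only $O(1/r)$ against any true gain bound with a given quadratic bias. Its invariant set contains any prescribed compact set whose trajectories respect the constraints with a margin.
- Explicit sizes under the same assumptions. For $N$ nodes on a subgraph of $\mathbb Z^d$ and fixed bias, accuracy $\varepsilon$ takes size $N\exp(O(\varepsilon^{-d-1}))$ (Corollary 1).
- Lower bounds. The rate $1/r$ is sharp. Unless P = NP, some restriction on the graph is necessary, and no algorithm is polynomial in both $N$ and $1/\varepsilon$ (Theorem 6).

The proofs borrow the available storage of Willems [5], finite propagation estimates in the style of Lieb and Robinson [17], and the averaging over overlapping pieces used in approximation schemes [15, 16]. Smoothing followed by CPA interpolation comes from [8], a quadratic piece at the origin from [2], and time-dependent barriers from reachability analysis [18]. The new step is to apply the gain bound inside a shrinking space-time region and then integrate over that region's clock. This produces a time-invariant storage function of few variables.

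## 2. Preliminaries

**Notation.** The Euclidean norm and its induced matrix norm are written $|\cdot|$, and the maximum norm is $\|\cdot\|_\infty$. The interior of $\Omega$ is $\Omega^\circ$. With distances in the maximum norm, $\Omega^\delta$ is the set of points within $\delta$ of $\Omega$, and $\Omega^{-\delta}$ is the set of points at least $\delta$ from its complement.

In an undirected graph, $B(i,r)$ is the ball of radius $r$ about node $i$, and $\mathcal N_i=B(i,1)$. For a node set $S$, put $S^+=\bigcup_{i\in S}\mathcal N_i$. A subscript $S$ on a vector, map or set selects the components belonging to $S$. An input is *admissible* if it is measurable with values in $\mathcal U=[-\hat u,\hat u]^m$, where $\hat u>0$.

**Definition 1 (Gain pair).** Numbers $\gamma,\beta\ge0$ form a *gain pair* on a set $\mathcal D$ if
$$
\int_0^\tau|y|^2dt\le\gamma\int_0^\tau|u|^2dt+\beta|x(0)|^2 \tag{1}
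$$
for all $x(0)\in\mathcal D$, admissible $u$ and $\tau\ge0$. The infimum of such $\gamma$, over all $\beta$, is $\gamma_*(\mathcal D)$.

As in [1], $\gamma$ is a squared gain: (1) gives small-signal $\mathcal L_2$ stability with gain at most $\sqrt\gamma$.

**Definition 2 (Cover).** Let $r\ge1$ be an integer. A family $\mathcal S$ of nonempty node sets, called *windows*, is an $(r,\mu)$-*cover* if every ball $B(i,r)$ lies in a window and every node lies in at most $\mu$ windows. The largest window size is denoted $\omega$.

Three covers will be used.

- The whole node set is an $(r,1)$-cover for every $r$.
- On a subgraph of $\mathbb Z^d$, the products of the intervals $\{2rj,\dots,2rj+4r-1\}$, $j\in\mathbb Z$, give an $(r,2^d)$-cover with $\omega\le(4r)^d$.
- By [19], for each $r$ and each excluded minor there is a $D$ with the following property. Every graph excluding that minor is covered by three families of sets of diameter at most $D$, with distinct sets of one family more than $2r$ apart. The $r$-neighborhoods of these sets form an $(r,3)$-cover. For bounded degree, $\omega$ is then bounded independently of the number of nodes. This includes planar graphs.

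**Definition 3 (Standard triangulation).** The *standard triangulation* of $\mathbb R^k$ with mesh $\rho$ divides each cube of the grid $\rho\mathbb Z^k$ into $k!$ simplexes, according to the order of the coordinates within the cube.

Each simplex has diameter $\sqrt k\rho$ and an edge parallel to every axis. Its coordinate projections are simplexes of the lower-dimensional standard triangulations. The next two lemmas are standard.

**Lemma 1.** Let $\Phi$ be locally Lipschitz on an open set $O$. Let $\mathcal V$ be compact and equal to the closure of its interior, and let $g,\ell$ be continuous. Suppose that $\nabla\Phi(x)^\top g(x,v)+\ell(x,v)\le0$ almost everywhere on $O\times\mathcal V^\circ$. Then $\Phi(x(t))+\int_0^t\ell$ is nonincreasing along every solution of $\dot x=g(x,v)$ with $x(t)\in O$ and $v(t)\in\mathcal V$.

*Proof.* By Fubini's theorem and continuity in $v$, for almost every $x$ the inequality holds for all $v\in\mathcal V$. Mollifications of $\Phi$ therefore satisfy it up to an error that vanishes uniformly on compact sets. Integrate along the solution and pass to the limit. ∎

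For $\rho\le1$, define the *smoothed interpolant* $I_\rho\Phi$ as follows. Average $\Phi(x+\sqrt\rho\,\xi)$ over $\xi\in[0,1]^k$, with independent coordinates having a fixed smooth density supported in $(0,1)$. Then interpolate the result on the standard triangulation.

**Lemma 2.** Let $\sigma$ be a simplex, let $\Phi$ be $\Lambda_0$-Lipschitz on $\sigma+[0,\sqrt\rho]^k$, and let $x\in\sigma$. Up to errors $O(k^2\Lambda_0\sqrt\rho)$, the value $I_\rho\Phi(x)$ equals $\Phi(x)$, and the gradient of $I_\rho\Phi$ on $\sigma$ equals an average of $\nabla\Phi$ over $x+[0,\sqrt\rho]^k$.

*Proof.* The first claim follows from the Lipschitz bound. The averaged function has second partial derivatives $O(\Lambda_0/\sqrt\rho)$. Each partial derivative of its interpolant is a difference quotient along an edge of $\sigma$. The mean value theorem gives the second claim. ∎

## 3. Problem Statement

Consider the following system on a graph with $N$ nodes:
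$$
\dot x_i=F_i(x_{\mathcal N_i},u_i),\qquad y_i=h_i(x_{\mathcal N_i}),\qquad i=1,\dots,N. \tag{2}
$$
The constraint set is $\Omega=\prod_i\Omega_i$. Each $\Omega_i$ is compact, is the closure of its interior, and has the origin in its interior. The system of [1] is the case $N=1$, $F=f+Gu$. Given a compact set $\mathcal K\subseteq\Omega$, the problem is to find a robustly positively invariant set $\mathcal A$ with $\mathcal K\subseteq\mathcal A\subseteq\Omega$, and a gain bound on $\mathcal A$.

**Assumption 1 (Local data).** There are constants $\Delta,\nu,R,\Lambda\ge1$ such that the following hold.

- $|\mathcal N_i|\le\Delta$ and $\dim(x_i,u_i)\le\nu$. Also $\hat u\le R$, and $\|x\|_\infty\le R$ on $\Omega$.
- The maps $F_i,h_i$ are defined for all states and admissible input values, vanish at zero, and are $\Lambda$-Lipschitz.
- At each argument $w$, they differ from linear maps $F_i^0,h_i^0$ by at most $\Lambda|w|^2$.

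A $C^2$ model given near $\Omega$ can be put in this form with a cutoff. For a node set $S$, write $z=(x_{S^+},u_S)$ and $L=\Lambda\sqrt\Delta$. Then $F_S(z)$ and $h_S(z)$ are $L$-Lipschitz and lie within $L|z|^2$ of their linearizations.

The next assumption is used only to guarantee that certificates exist.

**Assumption 2 (True behavior).** There are $\delta\in(0,1]$, $T>0$ and $M\ge1$ such that, for every admissible input:

(a) if $x(0)\in\Omega$, then $x(T)\in\Omega^{-\delta}$;

(b) if $x(0)\in\mathcal K$, then $x(t)\in\Omega^{-\delta}$ for $0\le t\le T$;

(c) if $x(0)\in\Omega^\delta$, then $\int_0^\tau|x|^2\le M\big(\int_0^\tau|u|^2+|x(0)|^2\big)$ for all $\tau\ge0$.

The set $\Omega$ need not be invariant, and two trajectories with the same input need not approach each other.

**Remark 1.** Suppose that the linearized state matrix $A$ satisfies $\|e^{At}\|_p\le M_0e^{-t/M_0}$ for $p=2$ and $p=\infty$. The nonlinear remainder has $p$-norm $O(\|z\|_\infty\|z\|_p)$. While $\|z\|_\infty$ is small, variation of constants thus gives
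$$
\|x(t)\|_p\le M_0e^{-t/(2M_0)}\|x(0)\|_p+O(1)\int_0^te^{-(t-t')/(2M_0)}\|u(t')\|_p\,dt'.
$$
Taking $p=\infty$ keeps the state small and gives (a) and (b) for a small cube $\Omega$, a smaller cube $\mathcal K$ and small $\hat u$. Taking $p=2$ gives (c). All constants are independent of $N$.

**Constants.** From here on, $C$ denotes a constant depending only on $\Delta,\nu,R,\Lambda,\hat u,\delta,T,M,\mu$. The symbol $\Theta$ denotes a positive quantity at most $(\omega e^r)^C$. Both may change between occurrences. For a gain pair, $\Gamma=1+\gamma+\beta$.

## 4. Main Results

### 4.1. Local storage and barrier functions

Give each window $S$ a Lipschitz function $V_S(x_S)$ and real weights $a_{S,i},b_{S,i},c_{S,i}$, and define
$$
H_S(z)=\nabla V_S(x_S)^\top F_S(z)+\sum_{i\in S}\big(a_{S,i}|h_i|^2-b_{S,i}|u_i|^2\big)+\sum_{i\in S^+}c_{S,i}|x_i|^2 .
$$
The storage conditions are
$$
H_S\le0\quad\text{a.e. on }\Omega^\circ_{S^+}\times\mathcal U_S, \tag{3a}
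$$
$$
\sum_Sa_{S,i}\ge1,\qquad\sum_Sb_{S,i}\le\hat\gamma,\qquad\sum_Sc_{S,i}>0\qquad\text{for every } i. \tag{3b}
$$
Each sum runs over the windows for which the weight is defined.

Next, put $B_i=B(i,r)$ and
$$
E_i^+=\{0\}\times\{x\in\Omega_{B_i}:x_i\in\partial\Omega_i\},\qquad E_i^-=(\{T\}\times\Omega_{B_i})\cup([0,T]\times\mathcal K_{B_i}).
$$
Give each node a Lipschitz function $W_i(t,x_{B_i})$. The barrier conditions are
$$
-\partial_tW_i+\nabla_xW_i^\top F_{B_i}\le0\quad\text{a.e. on }(0,T)\times\Omega^\circ_{B_i^+}\times\mathcal U_{B_i}, \tag{4a}
$$
$$
W_i\ge0\text{ on }E_i^+,\qquad W_i<0\text{ on }E_i^-. \tag{4b}
$$
Conditions (3) and (4) are linear in the unknowns.

**Theorem 1.** Let (2) have Lipschitz dynamics vanishing at zero, and suppose that (3) and (4) hold. Put $V=\sum_SV_S$ and
$$
\mathcal A=\{x\in\Omega:\ W_i(t,x_{B_i})<0\text{ for all }i\text{ and all }t\in[0,T]\}.
$$
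Then $\mathcal A$ is an open subset of $\Omega^\circ$, contains $\mathcal K$ and the origin, and is positively invariant for all admissible inputs. For $x(0)\in\mathcal A$,
$$
\int_0^\tau|y|^2\le\hat\gamma\int_0^\tau|u|^2+V(x(0))-V(0). \tag{5}
$$

*Proof.* Condition (4b) gives $\mathcal K\subseteq\mathcal A\subseteq\Omega^\circ$, and $\mathcal A$ is open by continuity.

Suppose a trajectory stays in $\Omega^\circ$ on $[0,\tau)$. Fix $t\in[0,T]$ and put $t_1=\min\{\tau,T-t\}$. Lemma 1, applied with a clock running backwards, and continuity give
$$
W_i(t,x_{B_i}(\tau))\le W_i(t+t_1,x_{B_i}(\tau-t_1)).
$$
If $x(0)\in\mathcal A$, the right side is negative, because either $t_1=\tau$ or $t+t_1=T$. Thus $x(\tau)\in\mathcal A$, and the trajectory never reaches $\partial\Omega$. Applying the same inequality to the zero trajectory with $\tau=T$ shows that $0\in\mathcal A$.

Now apply Lemma 1 to each window and sum. By (3b), for some $c_0>0$,
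$$
V(x(\tau))-V(x(0))+\int_0^\tau\big(|y|^2+c_0|x|^2-\hat\gamma|u|^2\big)\le0 .
$$
For $u=0$, the state is square integrable, so it tends to zero along a sequence of times. Hence $V\ge V(0)$ on $\mathcal A$, and (5) follows. ∎

**Remark 2.** The certificates of [1, Theorem 3] fit Theorem 1 with $N=1$. Their strict vertex conditions bound the HJ expression by a negative multiple of $|x|^2$. Twice their storage function therefore satisfies (3).

Their barrier $W$ decreases at rate $b_2$ outside a set $\mathcal A_1$. As their invariance argument requires, it equals a level $w_2$ on the boundary of its sublevel set and is at most some $w_1<w_2$ on $\mathcal A_1$. Take that sublevel set as $\Omega$ and $\mathcal K=\{0\}$. Then $\max\{W(x)-b_2t,w_1\}-w_2$ satisfies (4), with $\mathcal A=\{W<w_2\}$.

### 4.2. Existence of local storage functions

Let $(\gamma,\beta)$ be a gain pair on $\Omega^\delta$. For $\eta\in[0,1]$, put
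$$
\gamma_\eta=\gamma+\eta M,\qquad g_i=(h_i,\sqrt\eta\,x_i).
$$
Assumption 2(c) gives
$$
\int_0^\tau\big(|g|^2-\gamma_\eta|u|^2\big)\le(\beta+M)|x(0)|^2\qquad\text{for }x(0)\in\Omega^\delta. \tag{6}
$$
The linearization satisfies (6) and Assumption 2(c) for all initial states and all locally square integrable inputs. To see this, scale the initial state and a bounded input to zero on a fixed time interval, and then use density.

A *window trajectory* for $S$ solves $\dot x_S=F_S(z)$ with admissible $u_S$ and an arbitrary locally square integrable signal $x_{S^+\setminus S}$. Write $z_i=(x_i,u_i)$ for $i\in S$ and $z_i=x_i$ for $i\in S^+\setminus S$.

Such a trajectory need not extend to a trajectory of (2), so (6) does not apply to it. The next lemma recovers (6) inside a shrinking region, with a loss concentrated near that region's boundary.

**Lemma 3.** Let Assumptions 1 and 2(c) hold, and put $\kappa=3+3L^2$. Suppose that numbers $\phi_i$ satisfy $\phi_i\le0$ outside $S$ and $|\phi_i-\phi_j|\le1$ for adjacent nodes. Put $\lambda_i(t)=\phi_i-\kappa t$. There is a constant $C_1\le C$ such that every window trajectory with $x_S(0)\in\Omega_S^\delta$ satisfies, for all $\tau\ge0$,
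$$
\int_0^\tau\Big[\sum_{i:\lambda_i>0}\big(|g_i|^2-\gamma_\eta|u_i|^2\big)-C_1\sum_{i\in S^+}e^{-|\lambda_i|}|z_i|^2\Big]dt\le C\Gamma|x_S(0)|^2. \tag{7}
$$
The same holds for the linearization, without bounds on the initial state or input.

*Proof.* Put $\Xi=\sum_{i\in S^+}e^{-|\lambda_i|}|z_i|^2$ and $\chi(\lambda)=\min\{1,\max\{0,\lambda\}\}$. Define signals on the whole network by
$$
\tilde x_i=\chi(\lambda_i)x_i,\qquad\tilde u_i=\mathbf 1_{\lambda_i>0}\,u_i .
$$
Both vanish outside $S$. Let $w=\dot{\tilde x}-F(\tilde x,\tilde u)$.

If $\lambda_i>2$, then $\tilde x=x$ on $\mathcal N_i$, so $w_i=0$. If $\lambda_i<-1$, then $\tilde x=0$ on $\mathcal N_i$, and again $w_i=0$. In the remaining case, $|w_i|\le C\sum_{j\in\mathcal N_i\cap S^+}|z_j|$, and these nodes have $|\lambda_j|\le3$. Therefore
$$
\sum_ie^{\lambda_i}|w_i|^2\le C\,\Xi .
$$

Let $\xi$ solve the full system (2) with input $\tilde u$. Start it at $\xi_i(0)=x_i(0)$ if $\phi_i>0$, and at $\xi_i(0)=0$ otherwise. Since $\Omega^\delta$ is a product set containing zero, $\xi(0)\in\Omega^\delta$.

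Put $\zeta=\xi-\tilde x$ and $E=\sum_ie^{\lambda_i}|\zeta_i|^2$. Then $E(0)\le3|x_S(0)|^2$ and $|\dot\zeta_i|\le\Lambda|\zeta_{\mathcal N_i}|+|w_i|$. The weights of adjacent nodes differ by a factor less than $3$, so
$$
\dot E\le-\kappa E+\sum_ie^{\lambda_i}\big(2|\zeta_i|^2+\Lambda^2|\zeta_{\mathcal N_i}|^2+|w_i|^2\big)\le-E+C\,\Xi .
$$
Consequently,
$$
\int_0^\tau E\le3|x_S(0)|^2+C\int_0^\tau\Xi. \tag{8}
$$

For $\lambda_i>2$, use $|a|^2\le|b|^2+2|a||a-b|$ and Young's inequality to get
$$
|g_i(x)|^2\le|g_i(\xi)|^2+C\big(e^{-\lambda_i}|x_{\mathcal N_i}|^2+e^{\lambda_i}|\zeta_{\mathcal N_i}|^2\big).
$$
For $0<\lambda_i\le2$, the same bound follows from $|g_i(x)|\le C|x_{\mathcal N_i}|$. Summing gives
$$
\sum_{i:\lambda_i>0}|g_i(x)|^2\le|g(\xi)|^2+C(\Xi+E).
$$
Integrate, apply (6) to $\xi$, and use (8). This proves (7). The proof for the linearization is identical. ∎

**Theorem 2.** Let Assumptions 1 and 2(c) hold, let $(\gamma,\beta)$ be a gain pair on $\Omega^\delta$, and let $\mathcal S$ be an $(r,\mu)$-cover with $r\ge\Gamma$. There are weights $\psi_S(i)\in[0,1]$, vanishing outside $S$ and satisfying $\sum_S\psi_S(i)=1$, and a constant $C_0\le C$ with the following property.

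For $\eta\in[0,1]$, define
$$
q_S(z)=\sum_{i\in S}\psi_S(i)\big(|g_i|^2-\gamma_\eta|u_i|^2\big),\qquad\theta=C_0\Gamma/r,
$$
and let $q_S^0$ be the same expression with $h^0$ in place of $h$. Each window has a symmetric matrix $P_S$ and a function $Z_S$, locally Lipschitz on the interior of $\Omega_S^\delta$, such that:

(i) $|P_S|\le C\Gamma$, $|Z_S(x_S)|\le C\Gamma|x_S|^2$ and $|\nabla Z_S|\le\Theta$. Moreover, $Z_S=0$ for $|x_S|\le e^{-r}/r$.

(ii) For almost every interior $x_S$, all $x_{S^+\setminus S}\in\Omega^\delta_{S^+\setminus S}$ and all $u_S\in\mathcal U_S$,
$$
(2P_Sx_S+\nabla Z_S)^\top F_S(z)+q_S(z)\le\theta|z|^2 .
$$

(iii) $2x_S^\top P_SF_S^0(z)+q_S^0(z)\le\theta|z|^2$ for all $z$.

*Proof. Step 1: weights.* Let $\pi_S(i)=\min\{r,\operatorname{dist}(i,S^c)\}$, with distance $\infty$ if there is no path. Put $\psi_S(i)=\pi_S(i)/\sum_{S'}\pi_{S'}(i)$.

The denominator is at least $r$. Across an edge, the numerator changes by at most $1$ and the denominator by at most $2\mu$. So $\psi_S$ changes by at most $1/\bar r$, where $\bar r=r/(1+2\mu)$. Also, $\psi_S(i)\le1/r$ whenever $\mathcal N_i\not\subseteq S$.

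*Step 2: a function with a clock.* For $\alpha\in[0,\bar r]$, let $\ell(\alpha,z)$ be the integrand of (7) with $\lambda_i=\bar r\psi_S(i)-\alpha$. Since $\int_{\mathbb R}e^{-|\lambda|}d\lambda=2$,
$$
\int_0^{\bar r}\ell(\alpha,z)\,d\alpha\ge\bar r\,q_S(z)-2C_1|z|^2. \tag{9}
$$
Choose $\varrho=(R+1)e^{Cr}$ large enough to bound, in the maximum norm, all zero-input solutions from $\Omega^\delta$ on $[0,\bar r/\kappa]$. Define
$$
Y(\alpha,x_S)=\sup\int_0^{(\bar r-\alpha)/\kappa}\ell(\alpha+\kappa t,z(t))\,dt,
$$
where the supremum is over window trajectories from $x_S$ with $\|x_{S^+\setminus S}(t)\|_\infty\le\varrho$.

On $\Omega_S^\delta$, Lemma 3 gives $Y\le C\Gamma|x_S|^2$. For a lower bound, use the zero-input solution of (2) from $(x_S,0)$. Along it, $\ell\ge-C_1|x|^2$, so Assumption 2(c) gives $Y\ge-C_1M|x_S|^2$. Thus
$$
|Y(\alpha,x_S)|\le C\Gamma|x_S|^2\quad\text{on }\Omega_S^\delta. \tag{10}
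$$

The horizon is at most $r$, and $\dim z\le C\omega$. By Grönwall's inequality, the trajectories involved have norm at most $\Theta$ and depend $\Theta$-Lipschitz continuously on their initial states. Hence $Y(\alpha,\cdot)$ is $\Theta$-Lipschitz on a cube containing $\Omega_S^\delta$.

If the external signals are parametrized by the clock $\alpha+\kappa t$, each integral above is continuous in $\alpha$. So $Y$ is lower semicontinuous, and hence measurable, in $\alpha$.

*Step 3: removing the clock.* Put
$$
V^*(x_S)=\frac1{\bar r}\int_0^{\bar r}Y(\alpha,x_S)\,d\alpha,
$$
and set $\ell=Y=0$ for $\alpha>\bar r$. Take a window trajectory starting in the interior of $\Omega_S^\delta$, with constant external values as in (ii). Concatenation of trajectories gives
$$
Y(\alpha,x_S(0))\ge\int_0^t\ell(\alpha+\kappa t',z(t'))\,dt'+Y(\alpha+\kappa t,x_S(t)).
$$
Integrating over $\alpha$ gives, for small $t$,
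$$
\bar r\big[V^*(x_S(t))-V^*(x_S(0))\big]+\int_0^t\!\int_{\kappa t'}^{\bar r}\ell(\alpha,z(t'))\,d\alpha\,dt'\le\int_0^{\kappa t}Y(\alpha,x_S(t))\,d\alpha .
$$
Divide by $\bar rt$ and let $t\downarrow0$. By (9) and (10), wherever $V^*$ is differentiable,
$$
\nabla V^{*\top}F_S+q_S\le(C\Gamma/r)|z|^2. \tag{11}
$$

*Step 4: the linearization.* Repeat Steps 2 and 3 for the linearization, with unrestricted square integrable external signals. The resulting function $Y^0$ satisfies (10) everywhere.

The functional being maximized is now a quadratic form in the initial state and the external signal $v$. Take suprema in its parallelogram identity, using that $(v,v')\mapsto(v+v',v-v')$ is a bijection. This gives
$$
Y^0(\alpha,x+x')+Y^0(\alpha,x-x')=2Y^0(\alpha,x)+2Y^0(\alpha,x').
$$
A locally bounded solution of this identity is a quadratic form. Hence the clock average of $Y^0$ is $Q(x_S)=x_S^\top P_Sx_S$, with $|P_S|\le C\Gamma$. Step 3 gives (iii).

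*Step 5: joining the two functions.* Suppose that $|x_S|\le1/r$. Then
$$
|2x_S^\top P_S(F_S-F_S^0)|\le(C\Gamma/r)|z|^2 .
$$
The nodes with $\mathcal N_i\subseteq S$ contribute at most $2L^2|x_S|^3$ to $|q_S-q_S^0|$. The other nodes have weight at most $1/r$ and contribute at most $2L^2|z|^2/r$. Thus $Q$ also satisfies (11) when $|x_S|\le1/r$, after increasing $C$.

Use the logarithmic cutoff $\tilde\chi(x_S)=\chi\big(1+r^{-1}\log(r|x_S|)\big)$. It vanishes for $|x_S|\le e^{-r}/r$, equals $1$ for $|x_S|\ge1/r$, and satisfies $|\nabla\tilde\chi|\le1/(r|x_S|)$.

Put $Z_S=\tilde\chi\,(V^*-Q)$, which satisfies (i). The left side of (ii) is a convex combination of the left sides of (11) for $V^*$ and $Q$, plus the term $(V^*-Q)\nabla\tilde\chi^\top F_S$. By (10), this term is at most $(C\Gamma/r)|z|^2$. This proves (ii). ∎

### 4.3. Existence of local barrier functions

**Theorem 3.** Let Assumptions 1, 2(a) and 2(b) hold, and let $r\ge C$. Each node has a $C$-Lipschitz function $W_i^*$ on $[0,T+1]\times\Omega^\delta_{B_i}$ with $W_i^*\ge\delta/4$ on $E_i^+$ and $W_i^*\le-\delta/4$ on $E_i^-$. Moreover,
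$$
-\partial_tW_i^*+\nabla_xW_i^{*\top}F_{B_i}\le-\delta/(4T)
$$
for almost every interior $(t,x_{B_i})$, all neighboring states in $\Omega^\delta$, and all admissible input values.

*Proof.* Let $\varsigma_i$ be the signed maximum-norm distance to $\partial\Omega_i$, negative inside $\Omega_i$. Define
$$
Y_i(t,x_{B_i})=\sup\varsigma_i(x_i(t)),
$$
over window trajectories for $B_i$ that start at $x_{B_i}$ and whose external states take values in $\Omega^\delta$.

The dynamics are $C$-Lipschitz in the maximum norm, so $Y_i$ is $C$-Lipschitz on the stated domain. Concatenation gives $Y_i(t+t',x_{B_i}(0))\ge Y_i(t,x_{B_i}(t'))$. Hence $-\partial_tY_i+\nabla_xY_i^\top F_{B_i}\le0$ at points of differentiability. Also, $Y_i=0$ on $E_i^+$.

Now let the initial state be the restriction of a point of $\Omega$. Compare a window trajectory with the solution $\xi$ of (2) from that point, using the same input on $B_i$ and zero input elsewhere. Both are bounded by $C$ in the maximum norm on $[0,T]$. The external states enter only at distance $r$ from $i$. Therefore
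$$
E(t)=\max_{j\in B_i}e^{-\operatorname{dist}(i,j)}|x_j(t)-\xi_j(t)|\quad\text{satisfies}\quad E(t)\le C\int_0^t\big(E+e^{-r}\big).
$$
Grönwall's inequality gives $|x_i(t)-\xi_i(t)|\le Ce^{-r}\le\delta/4$ on $[0,T]$. By Assumptions 2(a) and 2(b), $Y_i\le-3\delta/4$ on $E_i^-$. Take $W_i^*=Y_i+(\delta/4)(1+t/T)$. ∎

## 5. Efficient Algorithms

### 5.1. One semidefinite program

Choose a mesh $\rho\le1$ and a radius $s\le\hat u$ such that $\hat u/\rho$ and $s/\rho$ are positive integers.

For a window $S$, let $k=\dim z$. Let $\mathcal T_S$ consist of the standard simplexes in $z$-space that meet $\Omega_{S^+}\times\mathcal U_S$ and whose input coordinates lie in $\mathcal U_S$. Let $D_S$ be the maximum of $|z|$ on these simplexes. Seek
$$
V_S(x_S)=x_S^\top P_Sx_S+\tilde V_S(x_S),
$$
where $\tilde V_S$ is CPA on the standard triangulation and vanishes at all vertices with $\|x_S\|_\infty\le s$. Its gradient $\nabla\tilde V_{S,\sigma}$ is constant on each $\sigma\in\mathcal T_S$.

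Write $H_{S,\sigma}$ for $H_S$ computed with this gradient. Write $H_S^0$ for the quadratic form obtained from $H_S$ by using $F^0,h^0$ and dropping $\tilde V_S$. With extra variables $p_S,l_S$, impose
$$
|P_S|,\ |a_{S,i}|,\ |b_{S,i}|,\ |c_{S,i}|\le p_S,\qquad|\nabla\tilde V_{S,\sigma}|\le l_S, \tag{12a}
$$
$$
H_S^0(z)+4L^2\sqrt k\,s\,p_S|z|^2\le0\quad\text{for all }z, \tag{12b}
$$
$$
H_{S,\sigma}(z)+(8L^2D_Sp_S+Ll_S)\sqrt k\,\rho\le0. \tag{12c}
$$
Condition (12b) is one linear matrix inequality. Condition (12c) is imposed at the vertices of each $\sigma\in\mathcal T_S$ not contained in $[-s,s]^k$.

For a node $i$, let $z=(x_{B_i^+},u_{B_i})$ and $k=\dim z$. Seek $W_i$ that is CPA on the standard triangulation of $(t,x_{B_i})$-space, $t\ge0$. Consider the standard simplexes $\sigma$ in $(t,z)$-space, with $t\ge0$ and inputs in $\mathcal U_{B_i}$, that meet $[0,T]\times\Omega_{B_i^+}\times\mathcal U_{B_i}$. At their vertices, impose
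$$
|\nabla_xW_{i,\sigma}|\le\hat l_i,\qquad-\partial_tW_{i,\sigma}+\nabla_xW_{i,\sigma}^\top F_{B_i}(z)+L\hat l_i\sqrt k\,\rho\le0. \tag{13a}
$$
At the vertices of the simplexes of $(t,x_{B_i})$-space that meet $E_i^+$ or $E_i^-$, impose, respectively,
$$
W_i\ge0\qquad\text{or}\qquad W_i\le-1. \tag{13b}
$$

The program is
$$
\min\hat\gamma\quad\text{subject to (12), (13),}\quad\sum_Sa_{S,i}\ge1,\quad\sum_Sb_{S,i}\le\hat\gamma,\quad\sum_Sc_{S,i}\ge\frac1r. \tag{14}
$$
It is a finite SDP. Its barrier part splits into $N$ independent problems, and its windows are coupled only by three scalar inequalities per node. Its *size* means the total number of variables and nonzero constraint coefficients.

**Theorem 4.** Under Assumption 1, every feasible point of (14) satisfies (3) and (4). Theorem 1 therefore applies, and $\gamma_*(\mathcal A)\le\hat\gamma$.

*Proof.* On a simplex inside $[-s,s]^k$, the function $\tilde V_S$ vanishes, and
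$$
|H_S-H_S^0|\le2Lp_S|z|^3+2L^2p_S|z|^3\le4L^2\sqrt k\,s\,p_S|z|^2 .
$$
So (12b) gives $H_S\le0$ there.

On any other simplex, $H_{S,\sigma}$ has Lipschitz constant at most $(4L+2L^2+2)D_Sp_S+Ll_S$. The simplex has diameter $\sqrt k\rho$, so (12c) gives $H_S\le0$ on it. In the same way, (13a) gives (4a), and interpolation of (13b) gives (4b).

Finally, $V$ is bounded on $\Omega$ and quadratic near zero. Thus (5) yields a gain pair on $\mathcal A$. ∎

### 5.2. Accuracy and size

The following theorem is the main result.

**Theorem 5.** Let Assumptions 1 and 2 hold, and let $(\gamma,\beta)$ be a gain pair on $\Omega^\delta$, with $\Gamma=1+\gamma+\beta$. Let $\mathcal S$ be an $(r,\mu)$-cover whose windows have at most $\omega$ nodes. There is a constant $C_2$, depending only on $\Delta,\nu,R,\Lambda,\hat u,\delta,T,M,\mu$, such that the following holds for $r\ge C_2\Gamma$.

Let $\rho$ be the largest number at most $(\omega e^r)^{-C_2}$ for which $\hat u/\rho$ is an integer. Let $s$ be the largest multiple of $\rho$ at most $\min\{\hat u,\ e^{-r}/(4r\sqrt{\nu\Delta\omega})\}$. Then:

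(i) Program (14) has size at most $N\exp\big(C\omega(r+\log\omega)\big)$.

(ii) It has a feasible point with
$$
\hat\gamma\le\gamma+\frac{C\Gamma}{r}.
$$
The associated set $\mathcal A$ is robustly positively invariant and satisfies $\mathcal K\subseteq\mathcal A\subseteq\Omega^\circ$. The pair $(\hat\gamma,C\Gamma)$ is a gain pair on $\mathcal A$.

(iii) Suppose also that there is a time at which all trajectories from $\Omega^\delta$ lie in $\mathcal K$. Then $\gamma_*(\mathcal A)=\gamma_*(\Omega^\delta)$ for every feasible point.

*Proof.* (i) There are at most $\mu N$ windows and $N$ barrier functions. Each ball $B_i$ lies in a window, so every triangulation has dimension $k\le\nu\Delta\omega+1$. Each has at most $k!\,(C/\rho)^k$ simplexes. Since $\log(1/\rho)\le C(r+\log\omega)$, the bound follows.

(ii) Apply Theorem 2 with $\eta=(2\mu\Delta+1)\theta$. This is allowed because $C_0$ does not depend on $\eta$, and $\eta\le1$ when $C_2$ is large. Take $C_0\ge1$, and set
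$$
a_{S,i}=\psi_S(i),\qquad b_{S,i}=\gamma_\eta\psi_S(i)+2\theta,\qquad c_{S,i}=\eta\psi_S(i)-2\theta .
$$
A node lies in $S^+$ for at most $\mu\Delta$ windows. Hence
$$
\sum_Sa_{S,i}=1,\qquad\sum_Sb_{S,i}\le\gamma+\eta M+2\mu\theta=:\hat\gamma,\qquad\sum_Sc_{S,i}\ge\theta\ge\frac1r .
$$
In particular, $\hat\gamma\le\gamma+C\Gamma/r$. With these weights, the terms of $H_S$ other than the gradient term equal $q_S-2\theta|z|^2$.

We can take $p_S\le C_3\Gamma$, where $C_3$ does not depend on $C_0$. Enlarge $C_0$ so that $C_0\ge4L^2C_3$. Since $\sqrt k\,s\le1/r$, we have $4L^2\sqrt k\,s\,p_S\le\theta$. Theorem 2(iii) then gives (12b).

Put $\tilde V_S=I_\rho Z_S$. For large $C_2$, we have $2\rho+\sqrt\rho<\delta$ and $\sqrt\rho\le s$. The first inequality keeps all smoothing inside $\Omega_S^\delta$. The second, with Theorem 2(i), makes $\tilde V_S$ vanish at the vertices with $\|x_S\|_\infty\le s$. Lemma 2 allows $l_S\le\Theta$.

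Let $z$ be a vertex of $\sigma\in\mathcal T_S$. By Lemma 2, $\nabla\tilde V_{S,\sigma}$ is within $\Theta\sqrt\rho$ of an average of gradients $\nabla Z_S(x_S')$ with $\|x_S'-x_S\|_\infty\le\sqrt\rho$. Apply Theorem 2(ii) at each $x_S'$. Replacing $x_S'$ by $x_S$ everywhere except in $\nabla Z_S$ costs at most $\Theta\sqrt\rho$. Averaging gives
$$
H_{S,\sigma}(z)\le-\theta|z|^2+\Theta\sqrt\rho .
$$
If $\sigma\not\subseteq[-s,s]^k$, then $|z|\ge s$, because $s$ is a multiple of $\rho$. The added error term in (12c) is at most $\Theta\rho$, while $\theta s^2\ge1/\Theta$. None of these bounds $\Theta$ depends on $C_2$. Thus (12c) holds when $C_2$ is large.

Lemma 2 also gives $|\tilde V_S-Z_S|\le\Theta\sqrt\rho\le s^2$. Since $\tilde V_S$ vanishes for $\|x_S\|_\infty\le s$, it follows that $|V_S|\le C\Gamma|x_S|^2$. Summing over the windows gives $|V|\le C\Gamma|x|^2$.

For the barrier, take $W_i=(8/\delta)I_\rho W_i^*$, with $W_i^*$ from Theorem 3. As above, smoothing, interpolation and the error term in (13a) change the relevant values and differential inequalities by at most $\Theta\sqrt\rho$. For large $C_2$, this is less than half of each of the margins $\delta/4$ and $\delta/(4T)$. So (13) holds. Theorems 4 and 1 complete the proof of (ii).

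(iii) Clearly $\gamma_*(\mathcal A)\le\gamma_*(\Omega^\delta)$. Conversely, let $(\gamma',\beta')$ be a gain pair on $\mathcal A$. A trajectory from $\Omega^\delta\setminus\mathcal A$ lies in $\mathcal K\subseteq\mathcal A$ at a fixed time. Its output energy is therefore at most $\gamma'\int|u|^2$ plus a constant. Since $\mathcal A$ is a neighborhood of zero, this constant is at most a fixed multiple of $|x(0)|^2$. Hence $\gamma_*(\Omega^\delta)\le\gamma'$. ∎

### 5.3. Refinement of the windows and triangulations

With a single window, $r$ may be arbitrarily large. Under the hypotheses of Theorem 5(iii), the optimal values of (14) therefore converge to $\gamma_*(\mathcal A)$ on any fixed graph. Smaller windows make the cost linear in $N$.

**Corollary 1.** Let Assumptions 1 and 2 hold, let $(\gamma,\beta)$ be a gain pair on $\Omega^\delta$, and let $0<\varepsilon\le1$. If the graph is a subgraph of $\mathbb Z^d$, an SDP of size at most
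$$
N\exp\big(C(\Gamma/\varepsilon)^{d+1}\big)
$$
certifies the bound $\gamma+\varepsilon$ on a robustly invariant set between $\mathcal K$ and $\Omega$. If the graph is planar, or excludes any fixed minor, the same conclusion holds with size $N$ times a factor independent of $N$.

*Proof.* Use the covers following Definition 2 with $r=\lceil C\Gamma/\varepsilon\rceil$. ∎

In general, the bias $\beta$ may grow as $\gamma$ approaches $\gamma_*$. Incremental stability controls this growth, and then the gain, the invariant set and the input amplitude are all nearly optimal.

**Corollary 2.** Let Assumption 1 hold on a subgraph of $\mathbb Z^d$. Suppose that any two solutions with the same admissible input satisfy
$$
\|x(t)-x'(t)\|_p\le M_0e^{-t/M_0}\|x(0)-x'(0)\|_p,\qquad p\in\{2,\infty\}.
$$
Suppose also that all trajectories from the origin stay in $\Omega^{-2\delta}$, for some $\delta\in(0,1]$. Let $\mathcal K$ be the largest robustly positively invariant subset of $\Omega^{-\delta}$, and let $\gamma_0=\gamma_*(\{0\})$.

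For $0<\varepsilon\le1$, an SDP of size at most $N\exp(C\varepsilon^{-2d-2})$ returns $\hat\gamma\in[\gamma_0,\gamma_0+\varepsilon]$ and a robustly invariant set $\mathcal A$ with $\mathcal K\subseteq\mathcal A\subseteq\Omega$. Here $C$ may also depend on $M_0$.

*Proof.* Comparison with the trajectory from the origin gives Assumption 2(a), once $M_0Re^{-T/M_0}\le\delta$. The set $\mathcal K$ is compact and satisfies 2(b) by definition.

Let $\Phi_t$ be the zero-input flow. The curve $t'\mapsto\Phi_{t-t'}(x(t'))$ has speed at most $M_0Le^{-(t-t')/M_0}|u(t')|$. Hence
$$
|x(t)|\le M_0e^{-t/M_0}|x(0)|+M_0L\int_0^te^{-(t-t')/M_0}|u(t')|\,dt' .
$$
Young's convolution inequality gives 2(c), and so $\gamma_0\le L^2M$.

Comparison with the trajectory from the origin also gives $\|y\|_{\mathcal L_2}\le\sqrt{\gamma_0}\,\|u\|_{\mathcal L_2}+C|x(0)|$ on every finite interval. Thus $(\gamma_0+\varepsilon/2,\ C/\varepsilon)$ is a gain pair. Apply Corollary 1 with accuracy $\varepsilon/2$. Finally, $\hat\gamma\ge\gamma_0$ because $0\in\mathcal A$. ∎

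Apart from the margin, the condition on $\hat u$ in Corollary 2 is necessary. An invariant subset of $\Omega$ containing the origin must contain every trajectory from the origin.

## 6. Examples and Lower Bounds

The first bound applies to any method that triangulates the full state set.

**Proposition 1.** A triangulation of a set lying between $[-a,a]^n$ and $[-R,R]^n$ has at least
$$
(2a/R)^n\,n!\,(n+1)^{-(n+1)/2}
$$
simplexes. For fixed $a$ and $R$, this is $n^{n/2}e^{-O(n)}$.

*Proof.* Apply Hadamard's inequality to the rows $(1,x_j^\top/R)$, where the $x_j$ are the vertices of a simplex. Its volume is at most $R^n(n+1)^{(n+1)/2}/n!$. The total volume is at least $(2a)^n$. ∎

The remaining bounds use one family of systems with scalar nodes:
$$
\dot x_i=-x_i+u_i,\qquad|h(x)|^2=\sum_{ij\in\mathcal E_1}v_i^2v_j^2+w\sum_{ij\in\mathcal E_2}\min\{0,J_{ij}v_iv_j\}^2. \tag{15}
$$
Here $v_i$ is $x_i$ saturated to $[-1,1]$, $J_{ij}=\pm1$, and $0<w\le1$. The sets $\mathcal E_1,\mathcal E_2$ are edge sets of bounded degree, and each summand is the square of an output attached to one endpoint.

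Take $\hat u=1$, $\Omega=[-2,2]^N$ and $\mathcal K=[-1,1]^N$. Assumption 1 holds with constants depending only on the degree. Assumption 2 holds with $\delta=1/2$ and $T=M=1$, since $\frac{d}{dt}x_i^2\le u_i^2-x_i^2$.

**Lemma 4.** For (15), the value of $\gamma_*$ on every nonempty set is
$$
\bar\gamma=\max\big\{|h(v)|^2/|v|^2:\ v\in\{0,\pm1\}^N,\ v\ne0\big\},
$$
and $(\bar\gamma,\bar\gamma)$ is a gain pair.

*Proof.* Independently replace each $v_i$ by its sign with probability $v_i^2$, and by zero otherwise. The expected squared output is $|h(x)|^2$, and the expected squared norm is $|v|^2\le|x|^2$. Thus $|h(x)|^2\le\bar\gamma|x|^2$. Assumption 2(c), which here holds for all initial states, gives the gain pair. A constant input equal to a maximizer attains the ratio $\bar\gamma$ as $\tau\to\infty$. ∎

**Theorem 6.** The following hold within the family (15).

(a) For every $r\ge1$, there are a cycle, an $(r,3)$-cover and a gain pair $(\gamma,\beta)$ with $\gamma,\beta\le1$ such that every solution of (3) has $\hat\gamma\ge\gamma+1/(6r+3)$.

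(b) For some fixed $\varepsilon_0>0$, computing $\gamma_*$ within $\varepsilon_0$ is NP-hard on graphs of degree at most $7$.

(c) Computing $\gamma_*$ within $1/(3N^3)$ is NP-hard on subgraphs of $\mathbb Z^3$.

*Proof.* (a) Take a cycle with $N=6r+3$ nodes and outputs $h_i=\min\{0,v_iv_{i+1}\}$. Then $|h(v)|^2$ counts the edges whose endpoints have opposite signs. A proper support of size $j$ spans at most $j-1$ edges. Since $N$ is odd, a full support has at most $N-1$ such edges, and this is attained. Thus $\bar\gamma=1-1/N$.

Split the cycle into three equal arcs and extend each by $r$ nodes on both sides. This is an $(r,3)$-cover, and each $S^+$ is a path. On $S^+$, choose alternating states $\pm1$ and set $u_S=x_S$. This is a constant window trajectory with $|h_i|^2=1$ on $S$. Lemma 1 and (3a) give
$$
\sum_{i\in S}(a_{S,i}-b_{S,i})+\sum_{i\in S^+}c_{S,i}\le0 .
$$
Summing over the windows and using (3b) gives $\hat\gamma\ge1=\bar\gamma+1/N$.

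(b), (c) Both reductions use an expansion penalty, a device familiar from [23]. Let $\mathcal E_2$ have degree at most $6$. Let $\mathrm{OPT}$ be the largest number of its edges with $J_{ij}v_iv_j=-1$, over $v\in\{\pm1\}^N$. Suppose that $\mathcal E_1$ is $\Delta_1$-regular and that at least $6w\min\{|I|,N-|I|\}$ of its edges leave each node set $I$.

For $v\in\{0,\pm1\}^N$ with support $I$,
$$
|h(v)|^2\le\frac{\Delta_1}{2}|I|-3w\min\{|I|,N-|I|\}+w\min\{3|I|,\mathrm{OPT}\}\le\Big(\frac{\Delta_1}{2}+\frac{w\,\mathrm{OPT}}{N}\Big)|I| .
$$
The last step is immediate for $|I|\le N/2$, and otherwise follows from $\mathrm{OPT}\le3N$. An optimal $v$ with full support gives equality. Therefore
$$
\gamma_*=\frac{\Delta_1}{2}+\frac{w\,\mathrm{OPT}}{N}. \tag{16}
$$

For (b), approximating the maximum cut of a graph of degree at most $3$ within $\varepsilon_1N$ is NP-hard for some $\varepsilon_1>0$ [20]. Take that graph as $\mathcal E_2$, with $J_{ij}=1$. Four-regular graphs with edge expansion bounded away from zero can be constructed in polynomial time for every large $N$ [21]. Take one as $\mathcal E_1$, and let $w$ be a sufficiently small fixed rational square. Now (16) proves (b).

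For (c), minimizing $\sum J_{ij}v_iv_j$ over $v\in\{\pm1\}^N$ is NP-hard on two stacked rectangular grids with $J_{ij}\in\{0,\pm1\}$ [22]. Let $\mathcal E_2$ be the edges with nonzero $J_{ij}$. Let $\mathcal E_1$ be a Hamiltonian cycle that traverses one layer and returns along the other. At least two of its edges leave each nonempty proper node set, so $w=N^{-2}$ is allowed. Then $\gamma_*=1+\mathrm{OPT}/N^3$, and the stated accuracy determines $\mathrm{OPT}$. ∎

Part (a) allows arbitrary Lipschitz storage functions on the windows, so the rate $1/r$ cannot be improved by refining the mesh.

## 7. Conclusion

Storage and barrier functions on overlapping windows extend the criterion of [1] to a single convex program. Under Assumptions 1 and 2, with bounded bias and boundedly many windows per node, its conservatism is $O(1/r)$ independently of the state dimension. On lattices and bounded-degree planar graphs, each fixed accuracy is then reached with size linear in the dimension.

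The factor multiplying $N$ is large, and no numerical performance is claimed. Theorem 6 rules out polynomial dependence on $1/\varepsilon$ unless P = NP, but it does not show that the exponent $d+1$ in Corollary 1 is optimal.

## References

[1] R. Lavaei, L. J. Bridgeman, Iterative, small-signal $\mathcal L_2$ stability analysis of nonlinear constrained systems, arXiv:2309.00517 (2023).

[2] A. K. Strong, R. Lavaei, L. J. Bridgeman, Improved small-signal $\mathcal L_2$-gain analysis for nonlinear systems, arXiv:2309.08034 (2023).

[3] A. K. Strong, L. J. Bridgeman, Local dissipativity analysis of nonlinear systems, arXiv:2511.20838 (2025).

[4] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Trans. Automat. Control 11 (1966) 228–238.

[5] J. C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Ration. Mech. Anal. 45 (1972) 321–351.

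[6] A. J. van der Schaft, $\mathcal L_2$-gain analysis of nonlinear systems and nonlinear state feedback $\mathcal H_\infty$ control, IEEE Trans. Automat. Control 37 (1992) 770–784.

[7] E. Summers, A. Chakraborty, W. Tan, U. Topcu, P. Seiler, G. Balas, A. Packard, Quantitative local $\mathcal L_2$-gain and reachability analysis for nonlinear systems, Int. J. Robust Nonlinear Control 23 (2013) 1115–1135.

[8] P. Giesl, S. Hafstein, Revised CPA method to compute Lyapunov functions for nonlinear systems, J. Math. Anal. Appl. 410 (2014) 292–306.

[9] P. Moylan, D. Hill, Stability criteria for large-scale systems, IEEE Trans. Automat. Control 23 (1978) 143–149.

[10] C. Meissen, L. Lessard, M. Arcak, A. Packard, Compositional performance certification of interconnected systems using ADMM, Automatica 61 (2015) 55–63.

[11] C. Schlosser, M. Korda, Sparse decompositions of nonlinear dynamical systems and applications to moment-sum-of-squares relaxations, arXiv:2012.05572 (2020).

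[12] M. Sperl, J. Mysliwitz, L. Grüne, On the existence and neural network representation of separable control Lyapunov functions, Automatica 182 (2025) 112517.

[13] M. Sperl, L. Saluzzi, D. Kalise, L. Grüne, Separable approximations of optimal value functions and their representation by neural networks, arXiv:2502.08559 (2025).

[14] O. Cherkaoui Dekkaki, S. Belamfedel Alaoui, O. Reynaud, M. Maghenem, A. Iovine, A. Saoud, Invariance is compositional for continuous-time systems: From sleekness to Lebesgue density, arXiv:2609.36539 (2026).

[15] B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, J. ACM 41 (1994) 153–180.

[16] D. S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985) 130–136.

[17] E. H. Lieb, D. W. Robinson, The finite group velocity of quantum spin systems, Comm. Math. Phys. 28 (1972) 251–257.

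[18] I. M. Mitchell, A. M. Bayen, C. J. Tomlin, A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games, IEEE Trans. Automat. Control 50 (2005) 947–957.

[19] M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, A. Scott, Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces, J. Eur. Math. Soc. 26 (2024) 3739–3791.

[20] P. Berman, M. Karpinski, On some tighter inapproximability results, Proc. ICALP (1999) 200–209.

[21] N. Alon, Explicit expanders of every degree and size, Combinatorica 41 (2021) 447–463.

[22] F. Barahona, On the computational complexity of Ising spin glass models, J. Phys. A 15 (1982) 3241–3253.

[23] C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991) 425–440.
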